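# The Best and the Worst Dependence for Interpolation under Input Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

When two Gaussian inputs are concatenated, the risk of the minimum-norm interpolator depends on their cross-covariance. We fix two arbitrary marginal covariances and determine the dependence structures that make the cost of fitting noise smallest and largest. A best coupling pairs principal components of equal rank, with correlations given by a closed formula. A worst coupling is a matching: each principal component of one input is either a copy of a component of the other or independent of that input, and the strong components are copied in reverse order.

Three sharp laws follow. In the benign regime, dependence changes the noise risk by at most a factor $2+o(1)$. Two inputs with the same covariance can always be coupled so that the noise risk is asymptotically at most $2+2\sqrt2$ times the noise variance. For spectra $j^{-\alpha}$, independent and duplicated inputs both give $\alpha-1$, whereas for large $\alpha$ the attainable values run from $2+2\sqrt2$ to $\alpha2^{\alpha/2}/\sqrt{2\pi}$.

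## 1 Introduction

A predictor that interpolates noisy responses pays for the noise at test time. In Gaussian linear regression the covariance spectrum sets this price, which may vanish, stay bounded or diverge (Bartlett et al., 2020; Mallinar et al., 2022).

If the input is assembled from two sources, its spectrum is not determined by the sources taken separately. Liu and Xia (2026) prove a closure law that holds for every joint covariance with given marginals: when both marginals satisfy a spectral certificate for benign overfitting, so does the fused input. That law does not distinguish one joint covariance from another. Indeed, their lemma on sums and direct sums, together with Lemma A.1 below, shows that the certificate of the fused input never depends on the cross-covariance.

The risk does depend on it. We therefore ask: *with both marginals fixed, which dependence is best for interpolation, which is worst, and how far apart are they?*

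The obvious candidates are independence and full redundancy. They give the flattest and the most concentrated joint spectrum, so they are extremal for every convex spectral functional. The cost of interpolation is not convex, and both candidates can be far from either extreme. We identify the extremal couplings for arbitrary marginal spectra.

### 1.1 Related Work

**Risk of minimum-norm regression.** Bartlett et al. (2020) and Tsigler and Bartlett (2023) bound the risk up to constants through effective ranks. The deterministic equivalent that we optimize is standard (Hastie et al., 2022; Cheng and Montanari, 2024). Zhou et al. (2024) interpret it as the cost of overfitting, and Mallinar et al. (2022) evaluate it for power laws. Laitinen Imanov et al. (2026) compute its gradient in the eigenvalues and bound its change under perturbations of the spectrum. These works evaluate or compare given spectra. We optimize globally over all spectra compatible with two marginals.

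**Several sources.** The closest work is Liu and Xia (2026), whose model we use. Their conclusions concern whether a fusion is benign. Moisescu-Pareja and Dohmatob (2026) study heterogeneous sources that contribute samples, whereas ours contribute features.

**Sums of symmetric matrices.** The possible joint spectra are those of a sum of two matrices with prescribed eigenvalues (Horn, 1962; Li and Poon, 2003). Differentiating along an orthogonal orbit to force commutation is an idea of Fiedler (1971), and Drury (2004) studies commuting maximizers of non-convex trace functions. Our worst-case argument belongs to this tradition, although our objective is not a fixed trace function. The eigenvalue inequalities in Lemma A.3 are of the classical kind found in Thompson and Freede (1971) and Thompson and Therianos (1972). The new step in the best-case argument is that a single coupling saturates the whole family of inequalities that makes up the risk.

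### 1.2 Overview of Results

**The extremal couplings.** Theorem 2 reduces the best case to an explicit two-parameter family. Theorem 3 shows that the worst case is a matching and determines its order structure. Proposition 4 gives one matching, the same for all spectra, whose total risk is at least half the worst.

**The size of the gap.** Theorem 5 bounds the gap by a sharp factor of two in the benign regime. Theorem 6 gives a sharp ceiling on the best case for identically distributed inputs. Theorem 7 shows that the gap for power laws is exponential in the decay exponent.

### 1.3 Organization

Section 2 defines the problem and connects its objective to the random excess risk. Section 3 describes the extremal couplings, and Section 4 compares them. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Eigenvalues are listed in decreasing order, and $f(x)=x/(1+x)$. Let $\Sigma\succeq0$ have eigenvalues $\nu_j$ and rank greater than the sample size $n$. Define $\kappa=\kappa(\Sigma)>0$ by $\sum_jf(\nu_j/\kappa)=n$. With $f_j=f(\nu_j/\kappa)$, put

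$$
\beta(\Sigma)=\frac1n\sum_jf_j^2,\qquad
V(\Sigma)=\frac{\beta}{1-\beta},\qquad
D(\Sigma)=\sum_jf_j(1-f_j)=\frac{n}{1+V}.
$$

We call $V$ the *noise risk*. All three quantities are invariant under rescaling of $\Sigma$.

### 2.2 Couplings of two Gaussian inputs

Let $X_i\sim N(0,\Sigma_i)$ in $\mathbb R^{d_i}$ for $i=1,2$, and suppose that at least one $\Sigma_i$ has rank greater than $n$. Write $\lambda_j$ and $\mu_j$ for the eigenvalues of $\Sigma_1$ and $\Sigma_2$, each padded with zeros to length $N=d_1+d_2$. A *coupling* is an element of

$$
\mathcal C=\left\{\Sigma=\begin{pmatrix}\Sigma_1&C\\C^\top&\Sigma_2\end{pmatrix}:\ \Sigma\succeq0\right\}.
$$

Equivalently, it is the joint covariance in a Gaussian model $X_2=AX_1+U$ with these marginals and $U$ independent of $X_1$.

The set $\mathcal C$ is convex and compact, so $\beta$ ranges over an interval $[\beta^-,\beta^+]$. The corresponding range of $V$ is $[V^-,V^+]$.

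### 2.3 The risk of the interpolator

Let $X\sim N(0,\Sigma)$ and $Y=w^\top X+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$ is fixed. Let $\widehat w$ be the minimum-norm interpolator of $n$ independent samples. Its excess risk is $\mathcal E=(\widehat w-w)^\top\Sigma(\widehat w-w)$. Both $\Sigma$ and $w$ may depend on $n$.

**Proposition 1 (Risk equivalence).** *Suppose $\operatorname{rank}\Sigma>n$. Assume either that $w=0$, or that $\|w\|^2\|\Sigma\|_{\rm op}=O(1)$ and $\operatorname{tr}\Sigma=o(n\|\Sigma\|_{\rm op})$. Then*

$$
\frac{\mathcal E}{\sigma^2+\mathcal E}-\beta(\Sigma)\xrightarrow{\ \mathbb P\ }0 .
$$

*In particular, $\mathcal E=\sigma^2V+o_{\mathbb P}(1)$ whenever $V$ is bounded.*

**Remark.** The formula is known. We prove this version in Appendix C because an optimization over $\mathcal C$ cannot assume any regularity of the spectrum. The signal conditions are those that Liu and Xia use with their certificate. They hold for all couplings or for none, since the trace is constant on $\mathcal C$ and the operator norm varies by at most a factor of two.

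## 3 Extremal Dependence under Input Fusion

### 3.1 The best coupling

Call a coupling *paired* if, for each $j$, the $j$th principal components of $X_1$ and $X_2$ have some correlation $\rho_j\in[0,1]$, and all other correlations between components vanish.

For $\kappa>0$ and $g\in[0,3/2]$, set $x_j=\lambda_j/\kappa$, $y_j=\mu_j/\kappa$ and $T_j=2+x_j+y_j$. Let $\Sigma^{\kappa,g}$ be the paired coupling with

$$
\rho_j^2=\operatorname{clip}_{[0,1]}\left[\frac1{x_jy_j}\left((1+x_j)(1+y_j)-\frac{T_j^2}{1+gT_j}\right)\right], \tag{1}
$$

where $\rho_j=0$ if $x_jy_j=0$.

**Theorem 2 (Best coupling).** *Let $\Sigma\in\mathcal C$ and $\kappa=\kappa(\Sigma)$. There is $g\in[0,3/2]$ with $\kappa(\Sigma^{\kappa,g})=\kappa$ and $\beta(\Sigma^{\kappa,g})\le\beta(\Sigma)$. Consequently,*

$$
V^-=\min_{\kappa>0,\ 0\le g\le3/2}V(\Sigma^{\kappa,g}).
$$

**Remark.** For $0<g<1$, formula (1) leaves weak components independent and makes strong components nearly equal. The smaller eigenvalue of a strong pair approaches the common level $\kappa(1/g-1)$. Thus the two inputs share their leading directions up to an innovation with an almost flat spectrum. Liu and Xia show that a flat innovation can destroy benign overfitting. Here one appears in the optimal coupling. See Appendix A.2.

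### 3.2 The worst coupling

For a permutation $\pi$ of $\{1,\dots,N\}$, a *matching* $\Sigma^\pi$ is the joint covariance of

$$
X_1=\sum_jG_ja_j,\qquad X_2=\sum_jG_jb_j .
$$

Here the $G_j$ are independent standard normal variables, and each of the families $(a_j)$ and $(b_j)$ is orthogonal, with $\|a_j\|^2=\lambda_j$ and $\|b_j\|^2=\mu_{\pi(j)}$. A component matched to a zero is independent of the other input. The eigenvalues of $\Sigma^\pi$ are the sums $t_j=\lambda_j+\mu_{\pi(j)}$.

**Theorem 3 (Worst coupling).** *If $\beta^+<1-\frac5{4n}$, then every maximizer of $V$ on $\mathcal C$ is a matching, and hence*

$$
\beta^+=\max_\pi\beta(\Sigma^\pi).
$$

*Each maximizer has a threshold $t_*>0$ such that $(\lambda_i-\lambda_j)(\mu_{\pi(i)}-\mu_{\pi(j)})$ is nonpositive when $t_i,t_j>t_*$ and nonnegative when $t_i,t_j<t_*$.*

*If instead $\beta^+\ge1-\frac5{4n}$, the displayed identity holds up to an error of at most $\frac5{4n}$.*

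**Remark.** All canonical correlations of a worst coupling are $0$ or $1$. Strong pairs are matched in opposite order and weak pairs in the same order. See Appendix A.3.

Let $\Sigma^{\rm rev}$ be the matching with $\pi(j)=n+1-j$ for $j\le n$ and $\pi(j)=j$ for $j>n$.

**Proposition 4 (Reversal).** *For all marginals, $1+V^+\le2\,(1+V(\Sigma^{\rm rev}))$.*

**Remark.** Reversal raises the weakest of the first $n$ sums while keeping the remaining mass as small as possible. This opens a spectral gap at the sample size. See Appendix A.4.

## 4 The Gap between the Extremes

### 4.1 A factor of two in the benign regime

**Theorem 5 (Factor-two law).** *If $\beta^-<1/6$, then*

$$
\beta^+\le2\beta^-\left(\frac{1-4\beta^-}{1-6\beta^-}\right)^2 .
$$

*In particular, $V^-\to0$ implies $V^+\le(2+o(1))V^-$. The constant $2$ cannot be lowered.*

**Remark.** For sharpness take $\Sigma_1=\Sigma_2=I_d$ with $d/n\to\infty$. Duplication gives $\beta=n/d$ and independence gives $\beta=n/(2d)$. The inequality is proved in Appendix B.1.

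### 4.2 Case study I: a universal ceiling

The next result holds for any fixed number $m\ge2$ of inputs.

**Theorem 6 (Square-root ceiling).** *Let $\operatorname{rank}\Sigma_0>n$. There is a joint covariance of $m$ inputs, each with marginal $\Sigma_0$, for which*

$$
\beta\le\frac2{\sqrt m+1}+\frac1n,\qquad\text{and so}\qquad V\le\frac2{\sqrt m-1}+o(1).
$$

*The constant is sharp. If $\Sigma_0=\operatorname{diag}(j^{-\alpha})_{j\le d_n}$ with $\alpha>1$ and $d_n/n\to\infty$, then every sequence of joint covariances with these marginals satisfies*

$$
\liminf_{n\to\infty}\beta\ge\frac2{\sqrt m+1}-\frac{2m+4}{\alpha-1}.
$$

**Remark.** For two inputs the ceiling is $2+2\sqrt2$. It applies even when the noise risk diverges for each input alone and for their independent fusion. See Appendix B.2.

### 4.3 Case study II: an exponential gap for power laws

**Theorem 7 (Power laws).** *Let $\Sigma_1=\Sigma_2=\operatorname{diag}(j^{-\alpha})_{j\le d_n}$, with $\alpha>1$ fixed and $d_n/n\to\infty$. Then $V\to\alpha-1$ for either input alone, for their independent fusion and for $X_2=X_1$. Let $V^\pm_\alpha$ be any limit points of $V^\pm$ as $n\to\infty$. As $\alpha\to\infty$,*

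$$
V^-_\alpha=2+2\sqrt2+O(1/\alpha),\qquad V^+_\alpha=(1+o(1))\,\frac{\alpha\,2^{\alpha/2}}{\sqrt{2\pi}} .
$$

**Remark.** The traces are bounded, so Proposition 1 turns these into statements about $\mathcal E/\sigma^2$ for every signal of bounded norm. See Appendix B.3.

### 4.4 Scope

The results concern the cost of fitting noise, which is the whole excess risk under the conditions of Proposition 1. The error in that proposition is additive, so when $V\to0$, Theorem 5 compares deterministic equivalents. The extremal couplings depend on $n$. We do not give a closed form for the maximizing permutation.

## 5 Conclusion

Dependence changes a small noise risk by at most a factor of about two, but it can change a large one by an unbounded factor. Near-duplication of equally ranked components gives the best case, and exact duplication in mismatched order gives the worst. It remains open to find the extremal couplings for three or more arbitrary marginals, and for signals whose bias does not vanish.

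## Appendix A. Proofs for the Extremal Couplings

We use the following standard facts (Bhatia, 1997). Here $\prec$ denotes majorization, and $\lambda^\downarrow,\lambda^\uparrow$ list eigenvalues in decreasing and increasing order.

- *Interlacing.* A compression $P_0$ of $P$ to codimension $r$ satisfies $\lambda_j(P)\ge\lambda_j(P_0)\ge\lambda_{j+r}(P)$.
- *Lidskii and Ky Fan.* We have $\lambda^\downarrow(P)+\lambda^\uparrow(Q)\prec\lambda(P+Q)\prec\lambda^\downarrow(P)+\lambda^\downarrow(Q)$.
- *Pinching.* The spectrum of a symmetric block matrix majorizes the union of the spectra of its diagonal blocks.

Direct subtraction also gives

$$
f(sx)-f(x)\ge(1-1/s)\,f(x)(1-f(x))\qquad(s\ge1,\ x\ge0). \tag{2}
$$

### A.1 Three lemmas

**Lemma A.1.** *The spectra of couplings are exactly the spectra of sums $P+Q$, where $P,Q$ are symmetric $N\times N$ matrices with spectra $\lambda,\mu$. A coupling whose associated $P,Q$ commute is a matching.*

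*Proof.* Factor $\Sigma=R^\top R$ with $R=(R_1\ R_2)$ square. Then $R_i^\top R_i=\Sigma_i$, and $RR^\top=P+Q$ with $P=R_1R_1^\top$ and $Q=R_2R_2^\top$. Conversely, any such $P,Q$ arise from $R_i=O_i\Sigma_i^{1/2}$ for suitable $O_i$ with orthonormal columns. If $(e_j)$ is a common orthonormal eigenbasis of $P$ and $Q$, take $a_j=R_1^\top e_j$ and $b_j=R_2^\top e_j$. ∎

Since $f$ is concave, Ky Fan's inequality and pinching give, for all $\Sigma\in\mathcal C$ and $\kappa>0$,

$$
\sum_jf\!\left(\frac{\lambda_j+\mu_j}\kappa\right)\le\operatorname{tr}f(\Sigma/\kappa)\le\sum_j\bigl[f(\lambda_j/\kappa)+f(\mu_j/\kappa)\bigr]. \tag{3}
$$

Both extremal problems use the function $\phi(x)=\phi_g(x)=\bigl(\frac1{1+x}-g\bigr)^2$. As $\phi=(1-g-f)^2$,

$$
\operatorname{tr}\phi\bigl(\Sigma/\kappa(\Sigma)\bigr)=N(1-g)^2-2(1-g)n+n\beta(\Sigma). \tag{4}
$$

Let $0<g<3/2$. With $u=1/(1+x)$ we have $\phi'=2u^2(g-u)$ and $\phi''=2u^3(3u-2g)$. On $[0,\infty)$, the derivative $\phi'$ therefore exceeds $-2$, increases strictly up to $x_*=\frac3{2g}-1$, and then decreases strictly to $0$.

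Put $s_*=\phi'(x_*)$. For $-2<s<s_*$, the set $\{x\ge0:\phi'(x)>s\}$ is an interval with endpoints $a_s<b_s$, and $b_s=\infty$ for $s\le0$. Define

$$
h_{a,b}(x)=\min\{(x-a)_+,\,b-a\},\qquad h_s=h_{a_s,b_s}.
$$

Integrating over the level sets of $\phi'$ yields

$$
\phi(x)=\phi(0)-2x+\int_{-2}^{s_*}h_s(x)\,ds . \tag{5}
$$

**Lemma A.2.** *Suppose $0\le a<b$ and $\phi'(a)=\phi'(b)$. Let $\delta=(1+a)^{-2}-(1+b)^{-2}$. Then*

$$
\phi''(a)+\phi''(b)=2\delta^2,\qquad a\phi''(a)-b\phi''(b)\le\tfrac34\delta .
$$

*Moreover, $a_s$ is nondecreasing and $a_s+b_s$ is nonincreasing in $s$.*

*Proof.* Put $u=1/(1+a)$ and $v=1/(1+b)$. The hypothesis says $g=(u^2+uv+v^2)/(u+v)$. Substituting,

$$
\phi''(a)=\frac{2\delta u^3(u+2v)}{(u+v)^2},\qquad \phi''(b)=-\frac{2\delta v^3(v+2u)}{(u+v)^2}.
$$

The first claim follows from $u^4+2u^3v-2uv^3-v^4=\delta(u+v)^2$. The second follows from $au^2\le1/4$, $bv^2\le1/4$ and $u^2+4uv+v^2\le\frac32(u+v)^2$.

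The intervals shrink as $s$ grows. This gives the monotonicity of $a_s$, and that of $a_s+b_s$ wherever $s\le0$ or $a_s=0$. On $(0,s_*)$ the sum is continuous, and where $a_s>0$ its derivative is

$$
\frac1{\phi''(a_s)}+\frac1{\phi''(b_s)}=\frac{2\delta^2}{\phi''(a_s)\phi''(b_s)}<0. \qquad∎
$$

**Lemma A.3.** *For $\Sigma\in\mathcal C$ and $0\le a<b\le\infty$,*

$$
\sum_j\min\{b-a,\,(\lambda_j-a)_++(\mu_j-a)_+\}\le\operatorname{tr}h_{a,b}(\Sigma)\le\sum_j\min\{2(b-a),\,(\lambda_j+\mu_j-a)_+\}.
$$

*Proof.* Work with $M=P+Q$, and read $0\cdot\infty$ as $0$.

For the lower bound, let $r$ eigenvalues of $M$ exceed $b$. Compress to the span of the other eigenvectors, obtaining $M_0=P_0+Q_0$. Then

$$
\operatorname{tr}h_{a,b}(M)=r(b-a)+\operatorname{tr}(M_0-a)_+ .
$$

Let $\Pi$ project onto the span of all eigenvectors of $P_0$ and of $Q_0$ with eigenvalue above $a$. Because $P_0,Q_0\succeq0$ and $a\ge0$,

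$$
\operatorname{tr}(M_0-a)_+\ge\operatorname{tr}\Pi(M_0-a)\ge\operatorname{tr}(P_0-a)_++\operatorname{tr}(Q_0-a)_+ .
$$

By interlacing, the right side is at least $\sum_{j>r}[(\lambda_j-a)_++(\mu_j-a)_+]$. The lower bound follows.

For the upper bound, let $r$ count the $j$ with $\lambda_j+\mu_j-a>2(b-a)$. Set the top $r$ eigenvalues of $P$ and of $Q$ to zero, and call the new sum $M_1$. Since $M-M_1$ has rank at most $2r$, we have $\lambda_{j+2r}(M)\le\lambda_j(M_1)$. Ky Fan's inequality then gives

$$
\operatorname{tr}h_{a,b}(M)\le2r(b-a)+\operatorname{tr}(M_1-a)_+\le2r(b-a)+\sum_{j>r}(\lambda_j+\mu_j-a)_+ . \qquad∎
$$

### A.2 Proof of Theorem 2

Rescale so that $\kappa=1$. We first show that $\Sigma^{1,g}$ minimizes $\operatorname{tr}\phi_g$ over $\mathcal C$. By continuity we may assume $0<g<3/2$.

**Step 1: one paired coupling attains all the lower bounds.** Fix $j$. Write $\{\lambda_j,\mu_j\}=\{x,y\}$ with $x\ge y$, and put $t=x+y$. As $\rho_j$ varies, the eigenvalues $(z,t-z)$ of the $j$th $2\times2$ block realize every $z\in[0,y]$. We choose $z$ so that, for every level $s$,

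$$
h_s(z)+h_s(t-z)\le\min\{b_s-a_s,\,(x-a_s)_++(y-a_s)_+\}. \tag{6}
$$

Call $s$ *wide* if $a_s+b_s\ge t$, and *narrow* otherwise. Every $s\le0$ is wide. By Lemma A.2, the wide levels lie below the narrow ones. Let $z_0=\sup\{a_s:s\text{ wide}\}$ and $z=\min(z_0,y)$. There are three cases.

- If $s$ is narrow, then $z\le a_s$. The left side of (6) is at most $b_s-a_s$, and $b_s-a_s<t-2a_s\le(x-a_s)_++(y-a_s)_+$.
- If $s$ is wide and $a_s\le y$, then $t-z\ge z\ge a_s$. The left side is at most $t-2a_s=(x-a_s)_++(y-a_s)_+$, and $t-2a_s\le b_s-a_s$.
- If $s$ is wide and $a_s>y$, then $z=y$ and both sides equal $h_s(x)$.

This proves (6). By Lemma A.3, the resulting paired coupling minimizes $\operatorname{tr}h_s$ for all $s$ at once. The trace is constant on $\mathcal C$, so by (5) this coupling minimizes $\operatorname{tr}\phi_g$.

**Step 2: the optimal correlations.** It remains to minimize over paired couplings, one block at a time. For a block $B$ with correlation $\rho$, put $T=2+x+y$ and

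$$
\Delta=\det(I+B)=(1+x)(1+y)-\rho^2xy .
$$

Then

$$
\operatorname{tr}\phi_g(B)=\frac{T^2}{\Delta^2}-\frac{2(1+gT)}\Delta+2g^2 .
$$

This is a convex quadratic in $1/\Delta$, with its minimum at $\Delta=T^2/(1+gT)$. Restricting to $\rho^2\in[0,1]$ gives (1).

**Step 3: the constraint.** At $g=0$, formula (1) gives independence. At $g=3/2$ it gives $\rho_j=1$ whenever $x_jy_j>0$, because $T-1\ge T^2/(1+3T/2)$ for $T\ge2$. These two couplings attain the two bounds in (3).

By the intermediate value theorem, some $g$ satisfies $\operatorname{tr}f(\Sigma^{1,g})=\operatorname{tr}f(\Sigma)=n$, that is, $\kappa(\Sigma^{1,g})=1$. Identity (4) and the minimality of $\Sigma^{1,g}$ now give $\beta(\Sigma^{1,g})\le\beta(\Sigma)$. ∎

### A.3 Proof of Theorem 3

Let $M=P+Q$ represent a maximizer, scaled so that $\kappa(M)=1$. If $D=D(M)\le5/4$, then Proposition 4, proved independently below, gives

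$$
\beta^+-\beta(\Sigma^{\rm rev})=\frac{D(\Sigma^{\rm rev})-D}n\le\frac5{4n}.
$$

Assume from now on that $D>5/4$. Let $x_j$ be the eigenvalues of $M$ and $u_j=1/(1+x_j)$. The numbers $\omega_j=u_j(1-u_j)/D$ sum to one. Choose

$$
g=\sum_j\omega_ju_j\in(0,1).
$$

Then $\Phi=\phi'(M)$ satisfies $\operatorname{tr}(\Phi M)=2D\sum_j\omega_j(g-u_j)=0$.

**Step 1: variations.** For an antisymmetric matrix $S$, define

$$
M(t)=P+e^{tS}Qe^{-tS},\qquad\tau(t)=1/\kappa(M(t)),\qquad L(t)=\operatorname{tr}\phi(\tau(t)M(t)).
$$

Dots denote derivatives at $t=0$, so $\dot M=[S,Q]$ and $\ddot M=[S,\dot M]$. The implicit function theorem, applied to $\operatorname{tr}f(\tau M)=n$, shows that $\tau$ is smooth and

$$
\theta:=\dot\tau=-\operatorname{tr}\bigl((I+M)^{-2}\dot M\bigr)/D .
$$

By (4), $L$ is maximal at $0$. Hence $0=\dot L=\operatorname{tr}(\Phi\dot M)=\operatorname{tr}(S[Q,\Phi])$ for every $S$, and so $Q$ commutes with $\Phi$.

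The standard formula for the second derivative of a trace function, written in an eigenbasis of $M$, gives

$$
0\ge\ddot L=\operatorname{tr}(\Phi\ddot M)+\sum_{i,j}\phi'[x_i,x_j]\,(\dot M+\theta M)_{ij}^2 . \tag{7}
$$

Here $\phi'[x,y]$ is the divided difference of $\phi'$, equal to $\phi''(x)$ when $x=y$. The terms containing $\operatorname{tr}(\Phi M)$ and $\operatorname{tr}(\Phi\dot M)$ have vanished.

**Step 2: commutation.** Suppose that $Q$ does not commute with $M$. Then $\Pi_aQ\Pi_b\ne0$ for the spectral projections of two eigenvalues $a<b$ of $M$. Since $Q$ commutes with $\Phi$, we must have $\phi'(a)=\phi'(b)$. The function $\phi'$ takes each value at most twice. Therefore the range of $\Pi_a+\Pi_b$ is an eigenspace of $\Phi$, and it is invariant under $Q$.

Choose unit singular vectors $e,e'$ of $\Pi_aQ\Pi_b$, so that $\Pi_aQe'=ce$ and $\Pi_bQe=ce'$ with $c>0$. Take $S=(ee'^\top-e'e^\top)/(2c)$. Then $\dot M$ is supported on the range of $\Pi_a+\Pi_b$, and

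$$
\Pi_a\dot M\Pi_a=ee^\top,\qquad\Pi_b\dot M\Pi_b=-e'e'^\top,\qquad\theta=-\delta/D,
$$

with $\delta$ as in Lemma A.2. The first term of (7) vanishes because $S$ commutes with $\Phi$. The off-diagonal blocks of $\dot M$ contribute nothing because $\phi'[a,b]=0$. Thus

$$
\ddot L=\phi''(a)+\phi''(b)+2\theta\bigl(a\phi''(a)-b\phi''(b)\bigr)+\theta^2\sum_jx_j^2\phi''(x_j).
$$

The last sum satisfies

$$
\sum_jx_j^2\phi''(x_j)=2D\sum_j\omega_j(1-u_j)(3u_j-2g)\ge-4Dg(1-g)\ge-D .
$$

Lemma A.2 now gives $\ddot L\ge\delta^2\bigl(2-\frac5{2D}\bigr)>0$, which contradicts (7). So $P$ and $Q$ commute, and the coupling is a matching.

**Step 3: order.** Write $P=\operatorname{diag}(p_j)$ and $Q=\operatorname{diag}(q_j)$, and take $S=e_ie_j^\top-e_je_i^\top$. Then $\theta=0$ and

$$
\dot M=(q_j-q_i)(e_ie_j^\top+e_je_i^\top),\qquad\ddot M=2(q_j-q_i)(e_ie_i^\top-e_je_j^\top).
$$

Inequality (7) becomes $\phi'[x_i,x_j](p_i-p_j)(q_i-q_j)\ge0$. The divided difference is positive when both arguments are below $x_*$ and negative when both are above. The claim follows with $t_*=\kappa x_*$ in the original units. ∎

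### A.4 Proof of Proposition 4

Let $\Sigma\in\mathcal C$ have eigenvalues $\nu_j$. For $\psi$ convex and nonincreasing, and $\chi$ concave and nondecreasing,

$$
\sum_{j\le l}\psi(\nu_j)\ge\sum_{j\le l}\psi(\lambda_j+\mu_{l+1-j}),\qquad
\sum_{j>l}\chi(\nu_j)\ge\sum_{j>l}\chi(\lambda_j+\mu_j). \tag{8}
$$

For the first inequality, compress $P+Q$ to its top $l$ eigenvectors and apply Lidskii's inequality and interlacing. For the second, compress to the remaining eigenvectors and apply Ky Fan's inequality and interlacing.

Put $\Lambda=\sum_{j\le n}(1-f_j)=\sum_{j>n}f_j$. Then

$$
D(\Sigma)\ge f_n\Lambda+(1-f_{n+1})\Lambda\ge\Lambda . \tag{9}
$$

For the sums $t_j$ of the reversed matching, define

$$
\Lambda_1(\kappa)=\sum_{j\le n}\bigl(1-f(t_j/\kappa)\bigr),\qquad\Lambda_2(\kappa)=\sum_{j>n}f(t_j/\kappa).
$$

By (8), both are at most $\Lambda$ at $\kappa(\Sigma)$. The first is nondecreasing in $\kappa$, the second is nonincreasing, and they agree at $\kappa(\Sigma^{\rm rev})$. Their common value there is therefore at most $\Lambda$. At that point $D(\Sigma^{\rm rev})\le\Lambda_1+\Lambda_2\le2D(\Sigma)$, which is the claim. ∎

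## Appendix B. Proofs for the Gap

### B.1 Proof of Theorem 5

Let $\Sigma$ be a minimizer, scaled so that $\kappa(\Sigma)=1$, and write $\beta=\beta^-$. Let $\Sigma'$ be any coupling.

**Step 1: comparison at a common scale.** For $g=1$ we have $\phi=f^2$, $x_*=1/2$ and $s_*=8/27$. Since $\phi'\ge0$, we have $f^2=\int_0^{s_*}h_s\,ds$. Also $a_s\le1/2\le b_s$, and letting $s\uparrow s_*$ in Lemma A.2 shows that $a_s+b_s\ge1$. Define

$$
\ell(t)=\int_0^{s_*}\min\{b_s-a_s,(t-2a_s)_+\}\,ds,\qquad
W(t)=\int_0^{s_*}\min\{2(b_s-a_s),(t-a_s)_+\}\,ds .
$$

Lemma A.3 gives $\operatorname{tr}f^2(\Sigma)\ge\sum_j\ell(\lambda_j+\mu_j)$ and $\operatorname{tr}f^2(\Sigma')\le\sum_jW(\lambda_j+\mu_j)$. We claim that $W\le2\ell$.

The integral $\int_0^{s_*}(t-a_s)_+\,ds$ bounds $W(t)$. It equals $f^2(t)$ for $t\le1/2$ and $(8t-1)/27$ for $t\ge1/2$. For $t\le1$ we have $t-2a_s\le b_s-a_s$, and so $2\ell(t)=4f^2(t/2)=4t^2/(2+t)^2$. Consider four ranges.

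- For $t\le1/2$, we have $W(t)\le f^2(t)\le2\ell(t)$.
- For $1/2\le t\le1$, we have $W(t)\le(8t-1)/27\le12t^2/27\le2\ell(t)$.
- For $1\le t\le3/2$, we have $W(t)\le11/27<2\ell(1)\le2\ell(t)$.
- For $t\ge3/2$, we have $t-a_s\le2(t-2a_s)$, so the integrands compare.

Hence $\operatorname{tr}f^2(\Sigma')\le2\beta n$.

**Step 2: change of scale.** If $\kappa(\Sigma')\ge1$, then $\beta(\Sigma')\le2\beta$. Otherwise put $s=1/\kappa(\Sigma')$ and $n'=\operatorname{tr}f(\Sigma')$.

We have $f(x)+f(y)-f(x+y)\le2f(x)f(y)$, and $\lambda_j,\mu_j\le\lambda_j(\Sigma)$ by interlacing. With (3), these give $n'\ge(1-2\beta)n$. By (2),

$$
n-n'\ge(1-1/s)(n'-2\beta n),
$$

so $s\le(1-4\beta)/(1-6\beta)$. Finally, $f(sx)\le sf(x)$ gives $\beta(\Sigma')\le2s^2\beta$. ∎

### B.2 Proof of Theorem 6

Write $\lambda_j$ for the eigenvalues of $\Sigma_0$.

**Upper bound.** Let $k=\lceil n/\sqrt m\rceil$. For $j\le k$, give the $j$th principal components of the $m$ inputs pairwise correlation $1-\lambda_k/\lambda_j$. Make all other correlations zero. The joint spectrum consists of $k$ values at least $\lambda_k$, then $(m-1)k$ copies of $\lambda_k$, then values at most $\lambda_k$.

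Put $\theta=f(\lambda_k/\kappa)$ and $H=\sum_{j\le k}f_j\le k$, so that $H+(m-1)k\theta\le n$. We have $f_j^2\le(1+\theta)f_j-\theta$ for $j\le k$ and $f_j^2\le\theta f_j$ for $j>k$. Therefore

$$
n\beta\le H+\theta(n-k)\le H+\frac{(n-H)(n-k)}{(m-1)k}\le k+\frac{(n-k)^2}{(m-1)k}\le\frac{2n}{\sqrt m+1}+1 .
$$

The third inequality uses $n\le mk$.

**Lower bound.** Take any joint covariance, and let $k$ count the $\lambda_j$ that exceed its $\kappa$. Interlacing gives $\nu_j\ge\lambda_j$, so $k\le2n$. Pinching gives $\sum_{j>mk}\nu_j\le m\sum_{j>k}\lambda_j$.

Now put $\theta=1/(\sqrt m+1)$. Then

$$
f_j^2-2\theta f_j\ge
\begin{cases}
1-2\theta-2(1-f_j),&j\le k,\\
-\theta^2,&k<j\le mk,\\
-f_j,&j>mk.
\end{cases}
$$

Sum over $j$, and use $1-2\theta-(m-1)\theta^2=0$ and $\lambda_{k+1}\le\kappa<\lambda_k$. This yields

$$
n\beta-2\theta n\ge-2\sum_{j\le k}\frac\kappa{\lambda_j}-m\sum_{j>k}\frac{\lambda_j}\kappa\ge-2\Bigl(1+\frac k{\alpha+1}\Bigr)-m\Bigl(1+\frac{k+1}{\alpha-1}\Bigr),
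$$

where the first sum is empty if $k=0$. Divide by $n$. ∎

### B.3 Proof of Theorem 7

For a single input, Riemann sums and integration by parts give

$$
\frac Dn\longrightarrow\frac{\int_0^\infty x^\alpha(1+x^\alpha)^{-2}\,dx}{\int_0^\infty(1+x^\alpha)^{-1}\,dx}=\frac1\alpha .
$$

Duplication rescales the spectrum, and independent fusion doubles all multiplicities. Neither changes this limit. The claim about $V^-_\alpha$ is Theorem 6 with $m=2$.

For $V^+$, define

$$
H_l=\sum_{j\le l}\frac1{\lambda_j+\lambda_{l+1-j}},\qquad S_l=2\sum_{j>l}\lambda_j,\qquad I_\alpha=\int_0^1\frac{dx}{x^{-\alpha}+(1-x)^{-\alpha}} .
$$

For $l$ of order $n$, we have $H_l\sim I_\alpha l^{\alpha+1}$ and $S_l\sim2l^{1-\alpha}/(\alpha-1)$. The substitution $x=(1+y/\alpha)/2$ gives, as $\alpha\to\infty$,

$$
\alpha2^{\alpha+1}I_\alpha=\int_{-\alpha}^\alpha\frac{dy}{(1+y/\alpha)^{-\alpha}+(1-y/\alpha)^{-\alpha}}\longrightarrow\int_{\mathbb R}\frac{dy}{2\cosh y}=\frac\pi2 ,
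$$

since the integrand is dominated by $e^{-|y|}$. Thus

$$
\epsilon_\alpha:=2\sqrt{\frac{2I_\alpha}{\alpha-1}}\sim\frac{\sqrt{2\pi}}{\alpha2^{\alpha/2}} .
$$

At $\kappa=\kappa(\Sigma^{\rm rev})$, the common value of $\Lambda_1$ and $\Lambda_2$ from Appendix A.4 is at most both $\kappa H_n$ and $S_n/\kappa$. Hence

$$
D(\Sigma^{\rm rev})\le2\sqrt{H_nS_n}=(\epsilon_\alpha+o(1))\,n .
$$

For the matching lower bound on $D$, consider a worst coupling. By (9), it has $\Lambda\le2\epsilon_\alpha n$ for large $n$. Let $r=\lceil n/\alpha^2\rceil$ and $\zeta=2\alpha^2\epsilon_\alpha$, with $\alpha$ large enough that $\zeta<1$. Monotonicity of the $f_j$ shows that $1-f_{n-r}$ and $f_{n+r}$ are at most $\Lambda/r\le\zeta$.

Use $f_j(1-f_j)=f_j^2\kappa/\nu_j$ for $j\le n-r$, and $f_j(1-f_j)=(1-f_j)^2\nu_j/\kappa$ for $j>n+r$. Then (8), with $\psi(x)=1/x$ and $\chi(x)=x$, gives

$$
D\ge(1-\zeta)^2\bigl(\kappa H_{n-r}+S_{n+r}/\kappa\bigr)\ge2(1-\zeta)^2\sqrt{H_{n-r}S_{n+r}} .
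$$

Consequently,

$$
\liminf_{n\to\infty}\frac Dn\ge(1-\zeta)^2(1-\alpha^{-2})^{(\alpha+1)/2}(1+\alpha^{-2})^{(1-\alpha)/2}\,\epsilon_\alpha .
$$

The factor in front of $\epsilon_\alpha$ tends to one as $\alpha\to\infty$, and $1+V^+=n/D$. ∎

## Appendix C. Proof of Proposition 1

We use Gaussian comparison, as Koehler et al. (2021) do for interpolators. For a compact set $A$, let $\mathsf w(A)=\mathbb E\max_{a\in A}\langle h,a\rangle$ with $h$ standard Gaussian. Gordon's (1985) inequality and Gaussian concentration give the following. If $A,B$ are compact sets of unit vectors and $Z$ has independent standard normal entries, then

$$
\mathbb P\Bigl\{\min_{a\in A}\max_{b\in B}a^\top Zb\le\mathsf w(B)-\mathsf w(A)-t\Bigr\}\le e^{-t^2/2}. \tag{10}
$$

The unit sphere of $\mathbb R^n$ has width between $\sqrt{n-1}$ and $\sqrt n$.

First let $w=0$. We may assume $\sigma=1$, $\kappa=1$ and $\Sigma\succ0$. Write the design as $\mathbf X=Z_1\Sigma^{1/2}$ and the noise vector as $\varepsilon$. Put $K=\mathbf X\mathbf X^\top$ and $Z=(Z_1,-\varepsilon)$. Passing to subsequences, we may assume either that $\beta\le1-\delta$ for a fixed $\delta>0$ (Steps 1 and 2), or that $\beta\to1$ (Step 3).

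**Step 1: the norm.** Fix $s>1$, and let $B$ consist of the unit vectors $(z,z_0)$ with $\|\Sigma^{-1/2}z\|\le\sqrt s\,z_0$. Their first components fill the ellipsoid $z^\top f(s\Sigma)^{-1}z\le1$. The Gaussian Poincaré inequality and (2) give

$$
\mathsf w(B)\ge\mathbb E\|f(s\Sigma)^{1/2}h\|\ge\sqrt{\operatorname{tr}f(s\Sigma)-1}\ge\sqrt{n+(1-1/s)\delta n-1}.
$$

By (10), with probability tending to one, every $a\ne0$ has some $(z,z_0)\in B$ with

$$
z_0\,a^\top\varepsilon<a^\top Z_1z\le\sqrt s\,z_0\|\mathbf X^\top a\| .
$$

Taking $a=K^{-1}\varepsilon$ yields $\|\widehat w\|^2<s$.

**Step 2: the risk.** Fix $\eta>0$, and put $s=1+\eta^2/2$ and $F=f(\Sigma)$. The unit vector $(z,z_0)=(\Sigma^{1/2}\widehat w,1)/\sqrt{1+\mathcal E}$ lies in $\ker Z$ and has $\|z\|^2=\mathcal E/(1+\mathcal E)$. On the event of Step 1, it satisfies $z^\top F^{-1}z\le s$.

Let $A$ be the set of unit vectors with $z^\top F^{-1}z\le s$ and $\bigl|\|z\|-\sqrt\beta\bigr|\ge\eta$. It suffices to show that $\ker Z$ misses $A$, and we may assume that $A$ is nonempty. With $\bar h=h/\sqrt n$, every point of $A$ satisfies

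$$
\begin{aligned}
2\langle\bar h,z\rangle&=z^\top F^{-1}z+\bar h^\top F\bar h-\|F^{-1/2}(z-F\bar h)\|^2\\
&\le s+\bar h^\top F\bar h-\eta^2+2\eta\,\bigl|\|F\bar h\|-\sqrt\beta\bigr|,
\end{aligned}
$$

because $F\preceq I$. Here $\mathbb E\,\bar h^\top F\bar h=1$, $\mathbb E\|F\bar h\|^2=\beta$ and $\operatorname{Var}\|F\bar h\|\le1/n$. The coordinate $z_0$ adds at most $1$ to the width, so

$$
\mathsf w(A)\le\sqrt n\,(1-\eta^2/4)+2\eta+1 .
$$

Applying (10) to $Z^\top$ shows that $\min_{a\in A}\|Za\|>0$ with probability tending to one.

**Step 3: the case $\beta\to1$.** Fix $\delta\in(0,1/3)$. Choose $\kappa'>1$ with $\operatorname{tr}f(\Sigma/\kappa')=(1-\delta)n$, and set

$$
\gamma=\delta n\kappa',\qquad\Sigma'=\Sigma\oplus\frac\gamma{p-\delta n}I_p .
$$

Then $\kappa(\Sigma')=\kappa'$. Since squaring is $2$-Lipschitz on $[0,1]$,

$$
\beta(\Sigma)-2\delta\le\beta(\Sigma')\le1-\delta+\delta^2n/p .
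$$

For fixed $n$, as $p\to\infty$, the Gram matrix of the added block tends to $\gamma I$ and the block's own contribution to the risk vanishes. The excess risk under $\Sigma'$ therefore tends in probability to $\varepsilon^\top A_\gamma\varepsilon$, where

$$
A_\gamma=(K+\gamma I)^{-1}\mathbf X\Sigma\mathbf X^\top(K+\gamma I)^{-1}.
$$

Take $p=p_n$ large enough, and apply Steps 1 and 2 to $\Sigma'$. We obtain $\varepsilon^\top A_\gamma\varepsilon\ge L:=\frac1{3\delta}-1$ with probability tending to one. Markov's inequality, conditionally on $\mathbf X$, then gives $\operatorname{tr}A_\gamma\ge L/2$ with probability tending to one.

Now $\operatorname{tr}A_0\ge\operatorname{tr}A_\gamma$, and

$$
\mathbb E[e^{-\mathcal E}\mid\mathbf X]=\det(I+2A_0)^{-1/2}\le(1+2\operatorname{tr}A_0)^{-1/2}.
$$

Thus $\limsup\mathbb Ee^{-\mathcal E}\le\sqrt{3\delta}$. As $\delta$ is arbitrary, $\mathcal E\to\infty$ in probability.

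**Step 4: the signal.** In general, $\widehat w-w=\mathbf X^\dagger\varepsilon-w^\perp$, where $w^\perp$ is the projection of $w$ onto $\ker\mathbf X$. Hence

$$
\|\Sigma^{1/2}w^\perp\|^2\le\|w\|^2\,\|\Sigma-\mathbf X^\top\mathbf X/n\|_{\rm op}.
$$

Koltchinskii and Lounici (2017) bound the expectation of this operator norm by $C\|\Sigma\|_{\rm op}(\sqrt{r/n}+r/n)$, where $r=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$ and $C$ is universal. So the signal changes $\sqrt{\mathcal E}$ by $o_{\mathbb P}(1)$. The map $t\mapsto t^2/(\sigma^2+t^2)$ is Lipschitz, which completes the proof. ∎
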